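# Prediction-correction-based ADMM with arbitrary convex blocks converges locally for almost all data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The prediction-correction-based ADMM (PCB-ADMM) of Chang, Liu, Zhao and Li visits the blocks of a separable convex program in the order $1\to\cdots\to n\to\cdots\to2$. Its convergence theory requires the $n-2$ middle objectives to be quadratic. We study the same algorithm with arbitrary closed proper convex objectives and injective constraint operators. For almost every choice of the linear terms and the right-hand side, the KKT point, if it exists, attracts nearby iterates at a linear rate. This holds for every penalty parameter, every block order and every correction step in $(0,1]$. The quadratic assumption is replaced by an error bound and a differentiability condition on the middle proximal mappings at the solution. Counterexamples show that directional differentiability is not enough. We also give a monitored version of the method. It coincides with PCB-ADMM for quadratic middle blocks, and it drives the KKT residual to zero from every starting point whenever a KKT point exists. For almost all such data it intervenes only finitely often.

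**Key words.** alternating direction method of multipliers, prediction-correction, symmetric Gauss–Seidel, generic convergence, strict complementarity, semidefinite programming.

## 1 Introduction.

Conic programming and matrix or image decomposition lead to convex problems in which several nonsmooth terms are coupled by a linear constraint. We consider the model with $n\ge3$ blocks

$$\min\ \sum_{i=1}^n\big(\theta_i(x_i)+\langle b_i,x_i\rangle\big)\qquad s.t.\quad \sum_{i=1}^n\mathcal A_ix_i=c .\tag{1}$$

Throughout, each $\theta_i$ is a closed proper convex function on a Euclidean space, and each $\mathcal A_i$ is an injective linear operator into $\mathbb R^m$. The value $+\infty$ is allowed, so set constraints are included. We call $(b,c)$ the *data* and $i=2,\dots,n-1$ the *middle blocks*. For $\sigma>0$, the augmented Lagrangian is

$$\mathcal L_\sigma(x,\lambda)=\sum_i\big(\theta_i(x_i)+\langle b_i,x_i\rangle\big)-\Big\langle\lambda,\sum_i\mathcal A_ix_i-c\Big\rangle+\frac\sigma2\Big\|\sum_i\mathcal A_ix_i-c\Big\|^2 .$$

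The direct extension of ADMM minimizes $\mathcal L_\sigma$ over $x_1,\dots,x_n$ in turn and then updates $\lambda$. Chen et al. [2] showed that it can diverge. Convergence can be restored by a Gaussian back substitution in every iteration [3]. It can also be obtained with a small dual step under structural assumptions [4], or with a small penalty when $n-2$ blocks are strongly convex [5].

Another remedy is to add a backward sweep, as proposed by Sun, Toh and Yang [6] and Li, Sun and Toh [7]. Chang et al. [1] combined the cycle $1\to\cdots\to n\to\cdots\to2$ with a convex combination step and called the result PCB-ADMM. These analyses need quadratic middle blocks, because the two sweeps then produce a fixed proximal term. Smooth functions can be admitted by majorizing them with quadratics [8], but the number of nonsmooth blocks remains two. The linear rate of Han, Sun and Zhang [9] for such methods has the same restriction.

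For two-block ADMM, local linear convergence has been studied under partial smoothness [10]. For semidefinite programming (SDP), Kang, Jiang and Yang [11] proved it under strict complementarity; see also [12]. Those results concern nonexpansive iterations, whose convergence is known beforehand. With a nonsmooth middle block, even the stability of PCB-ADMM is in question.

In this paper we determine what replaces the quadratic assumption near a solution.

* For arbitrary $\theta_i$ and almost all data, the unmodified PCB-ADMM converges locally linearly to the KKT point, if there is one (Theorems 1 and 2). The number of nonsmooth blocks is unrestricted, and the dual step is one. The corresponding statement for the direct extension is false.
* One computable scalar tells when a back substitution should be made. The resulting method has vanishing KKT residuals on every problem with a KKT point. It makes no substitution for quadratic middle blocks, and finitely many for almost all data (Theorem 3).
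* For middle blocks with Lipschitz gradients, a correction step below one and almost all data with a KKT point, the unmodified method converges from any given point once $\sigma$ is large (Theorem 4).
* For models built from quadratics, semidefinite cones and nuclear norms, strict complementarity suffices for local linear convergence, without uniqueness (Theorem 5).
* Every convex function whose proximal mapping is directionally differentiable but not differentiable at a point is the middle block of a problem on which the local linear estimate fails (Theorem 6).

The main tool is an energy inequality for general convex blocks. It contains one extra term, which does not depend on the solution and is nonpositive in the quadratic case.

Section 2 states the algorithm and derives this inequality. Section 3 contains the convergence analysis. Section 4 treats the applications and the counterexamples, and Section 5 concludes.

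## 2 Prediction-Correction-based ADMM

We first choose variables in which the two sweeps take a simple form.

### 2.1 Notations

A KKT point of (1) satisfies $\mathcal A_i^*\lambda-b_i\in\partial\theta_i(x_i)$ for all $i$ and $\sum_i\mathcal A_ix_i=c$. Define

$$f_i(\mathcal A_ix)=\sigma^{-1}\big(\theta_i(x)+\langle b_i,x\rangle\big),$$

with $f_i=+\infty$ off the range of $\mathcal A_i$. Then $g\in\partial f_i(\mathcal A_ix)$ if and only if $\sigma\mathcal A_i^*g-b_i\in\partial\theta_i(x)$. The proximal mapping $\Pi_i=(I+\partial f_i)^{-1}$ is firmly nonexpansive and is the gradient of a convex function. We set

$$y_i=\mathcal A_ix_i,\qquad \mu=\lambda/\sigma,\qquad z_i=y_i+\dots+y_n,\qquad z_{n+1}=0,\qquad v=(\mu,z_2,\dots,z_n).$$

The same convention defines $\tilde z_i$ from $\tilde y$. All norms are Euclidean. Let $\mathcal V^*$ be the closed convex set of those $v$ that come from KKT points, and let $\operatorname{dist}(v)$ be the distance from $v$ to $\mathcal V^*$.

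A *pair* is a tuple $\pi=(y,g)$ with $g_i\in\partial f_i(y_i)$ for $i=1,\dots,n$. Its KKT residual and its state are

$$R(\pi)=\Big(\sum_iy_i-c,\ g_2-g_1,\ \dots,\ g_n-g_{n-1}\Big),\qquad V(\pi)=(g_2,z_2,\dots,z_n).$$

Each $v^*\in\mathcal V^*$ gives a pair $\pi^*=(y^*,(\mu^*,\dots,\mu^*))$ with zero residual. Summation by parts yields

$$\Gamma(\pi):=\sum_{i=1}^n\langle g_i-\mu^*,y_i-y_i^*\rangle=\langle R(\pi),V(\pi)-v^*\rangle-\langle R_1(\pi),R_2(\pi)\rangle .\tag{2}$$

Every term of the sum defining $\Gamma$ is nonnegative by monotonicity.

### 2.2 Prediction-Correction-based ADMM

Minimizing $\mathcal L_\sigma$ over $x_i$ amounts to setting $y_i=\Pi_i(\mu+c-\sum_{j\ne i}y_j)$. The algorithm of [1] therefore reads as follows.

**Algorithm 1 (PCB-ADMM for solving (1).)**

**Step 0.** Choose $\sigma>0$, $\alpha\in(0,1]$ and $v^0$. Set $k=0$.

**Step 1. (Prediction)** From $v=v^k$ compute

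$$\begin{cases}
\hat s_i=\mu+c-\sum_{j<i}\hat y_j-z_{i+1},\quad \hat y_i=\Pi_i(\hat s_i), & i=1,\dots,n,\\
\tilde s_i=\mu+c-\sum_{j<i}\hat y_j-\tilde z_{i+1},\quad \tilde y_i=\Pi_i(\tilde s_i), & i=n,\dots,2,\\
\tilde y_1=\hat y_1,\quad \tilde\mu=\mu-\big(\sum_i\tilde y_i-c\big),
\end{cases}\tag{3}$$

and put $\tilde v^k=(\tilde\mu,\tilde z_2,\dots,\tilde z_n)$.

**Step 2. (Correction)** Set $v^{k+1}=v^k-\alpha d^k$, where $d^k=v^k-\tilde v^k$.

**Step 3.** Increase $k$ by one and go to Step 1.

**Remark 1** Since $\tilde y_n=\hat y_n$, the last block is solved only once. Every quantity in (3) is a Lipschitz function of $v$, with a constant depending only on $n$. Each $v^*\in\mathcal V^*$ is a fixed point, at which $\hat s_i$ and $\tilde s_i$ equal $s_i^*:=y_i^*+\mu^*$.

**Lemma 1** *Let $g_1=\hat s_1-\hat y_1$ and $g_i=\tilde s_i-\tilde y_i$ for $i\ge2$. Then $\tilde\pi=(\tilde y,g)$ is a pair with $V(\tilde\pi)=\tilde v$. Its residual $r=R(\tilde\pi)$ satisfies*

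$$r_1=d_1,\qquad r_2=d_2,\qquad r_{i+1}=\Pi_i(\hat s_i+d_{i+1})-\Pi_i(\hat s_i)\quad(2\le i\le n-1).\tag{4}$$

*In particular, $\langle r,d\rangle\ge\|r\|^2$.*

**Proof.** We have $g_i\in\partial f_i(\tilde y_i)$ by the definition of $\Pi_i$. From (3),

$$g_1=\mu+c-\hat y_1-z_2,\qquad g_i=\mu+c-\sum_{j<i}\hat y_j-\tilde z_i\quad(i\ge2).$$

Thus $g_2=\tilde\mu$, $g_2-g_1=d_2$, and $g_{i+1}-g_i=\tilde y_i-\hat y_i$ for the middle blocks. Since $\tilde s_i-\hat s_i=d_{i+1}$, we obtain (4). The last claim follows from firm nonexpansiveness. □

Along the iteration we define a vector $q^k$ and a scalar $S_k$ by $q^0=v^0$, $S_0=0$ and

$$q^{k+1}=q^k-\alpha r^k,\qquad S_{k+1}=S_k+\alpha\big\langle r^k,(v^k-q^k)+(v^{k+1}-q^{k+1})\big\rangle .\tag{5}$$

No additional subproblem is needed to compute them. To cover $\alpha=1$, we take as the output of iteration $k$ the pair $\pi^k$ consisting of block $1$ of $\tilde\pi^{k+1}$ and blocks $2,\dots,n$ of $\tilde\pi^k$. Note that $V(\pi^k)=\tilde v^k$.

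**Lemma 2** *For every $v^*\in\mathcal V^*$ and $K\ge1$,*

$$\|q^K-v^*\|^2+\alpha\sum_{k=0}^{K-2}\Big(\Gamma(\pi^k)+\frac14\|R(\pi^k)\|^2\Big)\le\|v^0-v^*\|^2+S_K .\tag{6}$$

**Proof.** We omit the index $k$ where possible. By (5),

$$S_{k+1}-S_k=2\alpha\langle r,v-q\rangle-\alpha^2\langle r,d-r\rangle .$$

Using (2) and Lemma 1, we get

$$\begin{aligned}
\|q^k-v^*\|^2-\|q^{k+1}-v^*\|^2+S_{k+1}-S_k&=2\alpha\langle r,v-v^*\rangle-\alpha^2\langle r,d\rangle\\
&=\alpha\big[2\Gamma(\tilde\pi^k)+2\langle r_1,r_2\rangle+(2-\alpha)\langle r,d\rangle\big]\\
&\ge\alpha\big[2\Gamma(\tilde\pi^k)+D_k\big],
\end{aligned}\tag{7}$$

where

$$D_k=\|r_1^k+r_2^k\|^2+\sum_{i\ge3}\|r_i^k\|^2+(1-\alpha)\|r^k\|^2 .$$

In each iteration $\tilde y_1+z_2-c=\mu-g_1=r_1+r_2$. Also $v^{k+1}=\tilde v^k+(1-\alpha)d^k$. Hence the first two components of $R(\pi^k)$ are

$$r_1^{k+1}+r_2^{k+1}-(1-\alpha)r_2^k\qquad\text{and}\qquad r_1^{k+1}+r_2^{k+1}-(1-\alpha)r_1^k,$$

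and the others are $r_3^k,\dots,r_n^k$. It follows that

$$\|R(\pi^k)\|^2\le4\|r_1^{k+1}+r_2^{k+1}\|^2+2(1-\alpha)\|r^k\|^2+\sum_{i\ge3}\|r_i^k\|^2 .$$

So $\sum_{k\le K-2}\|R(\pi^k)\|^2\le4\sum_{k<K}D_k$. Since the terms of $\Gamma$ are nonnegative, also $\sum_{k\le K-2}\Gamma(\pi^k)\le\sum_{k<K}\Gamma(\tilde\pi^k)$. Summing (7) gives (6). □

The next lemma bounds $S_K$ by the nonlinearity of the middle proximal mappings.

**Lemma 3** *Let $P_2,\dots,P_{n-1}$ be symmetric with $0\preceq P_i\preceq I$. Put $\mathcal P=\operatorname{diag}(I,I,P_2,\dots,P_{n-1})$ and $E^k=r^k-\mathcal Pd^k$. Then*

$$S_K\le4\alpha^2\Big(\sum_{k<K}\|d^k\|\Big)\Big(\sum_{k<K}\|E^k\|\Big).\tag{8}$$

*If the middle objectives are quadratic, then $S_K\le0$ for all $K$.*

**Proof.** Let $X^k=v^0-v^k$ and $Y^k=v^0-q^k$. Then $v^k-q^k=Y^k-X^k$ and

$$\alpha r^k=Y^{k+1}-Y^k=\mathcal P(X^{k+1}-X^k)+\alpha E^k .$$

Since $\mathcal P$ is symmetric, (5) telescopes to

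$$S_K=\|Y^K\|^2-\langle X^K,\mathcal PX^K\rangle-\alpha\sum_{k<K}\langle E^k,X^k+X^{k+1}\rangle .$$

Put $\ell=\alpha\sum_{k<K}\|d^k\|$ and $\eta=\alpha\sum_{k<K}\|E^k\|$. As $\|r^k\|\le\|d^k\|$, we have $\|X^k\|,\|Y^k\|\le\ell$ for $k\le K$. Moreover $\|Y^K-\mathcal PX^K\|\le\eta$. The first two terms together are at most $\|Y^K\|^2-\|\mathcal PX^K\|^2\le2\ell\eta$, and the last is at most $2\ell\eta$. This proves (8).

For quadratic $\theta_i$ the mapping $\Pi_i$ is affine. Taking its linear part as $P_i$ gives $E^k=0$ by (4). □

## 3 Convergence analysis

### 3.1 Local linear convergence

We use the following conditions at a point $v^*\in\mathcal V^*$.

**Assumption 1** *(1). There is $\kappa$ such that $\operatorname{dist}(V(\pi))\le\kappa\|R(\pi)\|$ for all pairs $\pi$ near $\pi^*$.*

*(2). For each middle block there is a matrix $P_i$ such that*

$$\Pi_i(s)-\Pi_i(s')=P_i(s-s')+o(\|s-s'\|),\qquad s'=y_i'+\mu',$$

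*as $s\to s_i^*$ and $v'\to v^*$ within $\mathcal V^*$.*

Part (1) is a KKT error bound. If the KKT point is unique, part (2) only asks that $\Pi_i$ be differentiable at the single point $s_i^*$. In general, part (2) holds when $\Pi_i$ is $C^1$ near $s_i^*$. In all cases $P_i$ is the derivative of a monotone nonexpansive gradient mapping, so it is symmetric and $0\preceq P_i\preceq I$.

**Theorem 1** *Let Assumption 1 hold at $v^*$, let $\alpha\in(0,1]$, and put $N=\lceil4(1+4\kappa^2)/\alpha\rceil$. There is $C$ such that, for every $v^0$ close enough to $v^*$, Algorithm 1 converges to some $v^\infty\in\mathcal V^*$ with*

$$\|v^k-v^\infty\|\le C\,2^{-k/N}\operatorname{dist}(v^0).\tag{9}$$

*Moreover, $\sup_KS_K=o(\operatorname{dist}(v^0)^2)$ as $v^0\to v^*$.*

**Proof.** Let $v'$ be the projection of $v$ onto $\mathcal V^*$. By Remark 1, $\hat s_i$ and $\tilde s_i$ are within $O(\operatorname{dist}(v))$ of $y_i'+\mu'$. We apply Assumption 1(2) to both points and subtract. With (4) and Remark 1, this gives

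$$\|d\|=O(\operatorname{dist}(v)),\qquad\|r-\mathcal Pd\|=o(\operatorname{dist}(v))\qquad(v\to v^*).\tag{10}$$

Write $t_k=\operatorname{dist}(v^k)$. Since $N$ is fixed, there is $C_1$ with $\|v^k-v^0\|\le C_1t_0$ for $k\le N+1$. By (8) and (10), $S_{N+1}\le o(t_0^2)$ as $v^0\to v^*$. Lemma 2, applied with the projection of $v^0$ as reference point, yields

$$\alpha\sum_{k<N}\|R(\pi^k)\|^2\le(4+o(1))\,t_0^2 .$$

The pairs $\pi^0,\dots,\pi^{N-1}$ are near $\pi^*$. The convexity of $\operatorname{dist}^2$ and Assumption 1(1) therefore give

$$t_{k+1}^2\le(1-\alpha)t_k^2+\alpha\kappa^2\|R(\pi^k)\|^2\qquad(k<N).$$

Summing, we find for $v^0$ in a small ball around $v^*$ that

$$\alpha\sum_{k=1}^Nt_k^2\le\big(1-\alpha+4\kappa^2+o(1)\big)t_0^2\le(1+4\kappa^2)t_0^2 .$$

Hence $t_k\le t_0/2$ for some $k\in\{1,\dots,N\}$.

We repeat the argument from this iterate. Over all repetitions the iterates move at most $C_1t_0(1+\frac12+\cdots)=2C_1t_0$ away from $v^0$. They thus remain in the ball if $v^0$ is close enough to $v^*$. Each repetition takes at most $N$ iterations, which proves convergence and (9).

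Finally, (9) gives $\sum_kt_k=O(t_0)$ and $\sup_k\|v^k-v^*\|\to0$ as $v^0\to v^*$. The last claim follows from (8) and (10). □

Since the $\mathcal A_i$ are injective, (9) also gives R-linear convergence of the original variables.

### 3.2 Almost all data

We parametrize the graph of $\partial\theta_i$ by $J_i=(I+\partial\theta_i)^{-1}$. This is Minty's parametrization. Its use for almost-everywhere statements goes back to Mignot [13] and Rockafellar [14]; see also [15]. For $\omega=(\xi_1,\dots,\xi_n,\lambda)$ define

$$\Phi(\omega)=\Big(\big(\mathcal A_i^*\lambda-\xi_i+J_i(\xi_i)\big)_{i=1}^n,\ \sum_i\mathcal A_iJ_i(\xi_i)\Big).$$

This is a Lipschitz mapping between spaces of equal dimension. The KKT points correspond to the solutions of $\Phi(\omega)=(b,c)$ through

$$x_i=J_i(\xi_i),\qquad \xi_i=x_i+\mathcal A_i^*\lambda-b_i .$$

In particular, $\Phi^{-1}(b,c)$ is convex.

More generally, a pair $\pi$ with $y_i=\mathcal A_ix_i$ determines a point $\omega$ by $\xi_i=x_i+\sigma\mathcal A_i^*g_i-b_i$ and $\lambda=\sigma g_2$. For this point $x_i=J_i(\xi_i)$ and

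$$\Phi(\omega)-(b,c)=\Big(\big(\sigma\mathcal A_i^*(g_2-g_i)\big)_i,\ \sum_iy_i-c\Big)=O(\|R(\pi)\|).\tag{11}$$

**Lemma 4** *Let $\Phi(\omega^*)=(b,c)$. Assumption 1 holds at the corresponding KKT point, for every $\sigma>0$ and every order of the blocks, in each of the following cases:*

*(i). every $J_i$ is differentiable at $\xi_i^*$, and $\Phi'(\omega^*)$ is invertible;*

*(ii). every $J_i$ is $C^1$ near $\xi_i^*$, and $\Phi(\omega^*+\zeta)=(b,c)$ for all small $\zeta\in\ker\Phi'(\omega^*)$.*

*In case (i) the KKT point is unique.*

**Proof.** We first show that, for $\omega$ near $\omega^*$,

$$\operatorname{dist}\big(\omega,\Phi^{-1}(b,c)\big)\le C\|\Phi(\omega)-(b,c)\|.\tag{12}$$

In case (i), differentiability gives $\|\omega-\omega^*\|\le C\|\Phi(\omega)-(b,c)\|$. So $\omega^*$ is isolated in the convex set $\Phi^{-1}(b,c)$, and is its only point.

In case (ii), let $\omega'$ be the projection of $\omega$ onto $\omega^*+\ker\Phi'(\omega^*)$. Then $\Phi(\omega')=(b,c)$ and

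$$\Phi(\omega)-\Phi(\omega')=\Phi'(\omega^*)(\omega-\omega')+o(\|\omega-\omega'\|).$$

Since $\omega-\omega'$ is orthogonal to the kernel, (12) follows.

The state $V(\pi)$ is a Lipschitz function of $\omega$. Thus (11) and (12) give Assumption 1(1).

Next let $\Psi_i(\xi)=\xi-J_i(\xi)+\sigma\mathcal A_i^*\mathcal A_iJ_i(\xi)$. The equation $\Psi_i(\xi)=t$ has the unique solution $\xi=x+t-\sigma\mathcal A_i^*\mathcal A_ix$, where $x$ minimizes the strongly convex function $\theta_i(x)+\frac\sigma2\|\mathcal A_ix\|^2-\langle t,x\rangle$. Hence $\Psi_i$ is a bi-Lipschitz bijection, and its derivative is invertible wherever it exists. Moreover,

$$\Pi_i(s)=\mathcal A_iJ_i\big(\Psi_i^{-1}(\sigma\mathcal A_i^*s-b_i)\big),\qquad\Psi_i(\xi_i^*)=\sigma\mathcal A_i^*s_i^*-b_i .$$

So $\Pi_i$ is differentiable at $s_i^*$ in case (i), and $C^1$ near $s_i^*$ in case (ii). This gives Assumption 1(2). □

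**Theorem 2** *For any closed proper convex $\theta_i$ and injective $\mathcal A_i$, there is a Lebesgue null set $\mathcal N$ of data with the following property. If $(b,c)\notin\mathcal N$ and (1) has a KKT point, then this point is unique and satisfies Assumption 1. Consequently, for every $\sigma>0$, every $\alpha\in(0,1]$ and every order of the blocks, Algorithm 1 converges to it R-linearly from all sufficiently close starting points.*

**Proof.** Let $Z_1$ be the set of $\omega$ at which some $J_i$ is not differentiable at $\xi_i$. It is null by the theorems of Rademacher and Fubini, so its Lipschitz image $\Phi(Z_1)$ is null. Let $Z_2$ be the set of $\omega\notin Z_1$ with $\det\Phi'(\omega)=0$. By the area formula, the measure of $\Phi(Z_2)$ is at most $\int_{Z_2}|\det\Phi'|=0$. Take $\mathcal N=\Phi(Z_1\cup Z_2)$, and apply Lemma 4(i) and Theorem 1. □

**Remark 2** The backward sweep is essential here. In the example of [2], all $\theta_i$ vanish, the constraint matrix is invertible, and the iteration matrix of the direct extension has spectral radius above one. Changing $(b,c)$ only translates this iteration. So the direct extension is unstable for all data.

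**Lemma 5** *If the KKT set is nonempty and bounded, then KKT points exist for all nearby data. If the KKT point is unique, then every sequence of pairs with $R(\pi)\to0$ converges to $\pi^*$.*

**Proof.** The mapping from $(-b,c)$ to the KKT set is the inverse of the KKT operator, so it is maximal monotone and has a closed graph. If a maximal monotone mapping has a nonempty bounded value at a point, then that point is interior to its domain and the mapping is locally bounded there [16, 12.37 and 12.38]. This proves the first claim. The second follows because, by (11), $(x,\sigma g_2)$ is a KKT point for data within $O(\|R(\pi)\|)$ of $(b,c)$. □

Thus Theorem 2 applies to almost every small perturbation of a problem with a nonempty bounded KKT set.

### 3.3 Arbitrary starting points

By Lemma 2, the residuals tend to zero as long as $S_k$ stays bounded above. When $S_k$ becomes too large, we make one Gaussian back substitution [3] from $q^k$. Summable safeguards of a related kind are used for Anderson acceleration in [17].

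The forward sweep in (3) produces the pair $\hat\pi(v)=(\hat y,\hat s-\hat y)$. Its residual is

$$\hat r(v)=\Big(\sum_i\hat y_i-c,\ y_2-\hat y_2,\ \dots,\ y_n-\hat y_n\Big).$$

In our variables, the substitution with step $\frac12$ is $\mathcal G(v)=v-\frac12\hat r(v)$. We include the short proof of its known contraction property.

**Lemma 6** *We have $\|v-V(\hat\pi)\|\le n\|\hat r\|$, and for every $v^*\in\mathcal V^*$,*

$$\|\mathcal G(v)-v^*\|^2+\Gamma(\hat\pi)+\frac14\|\hat r\|^2\le\|v-v^*\|^2 .\tag{13}$$

**Proof.** The first component of $v-V(\hat\pi)$ is $\sum_{l\ne2}\hat r_l$. For $i\ge2$, the $i$th component is $\sum_{l\ge i}\hat r_l$. This gives the first claim. Together with (2), it also gives

$$\langle\hat r,v-v^*\rangle=\Gamma(\hat\pi)+\sum_{i\le l}\langle\hat r_i,\hat r_l\rangle\ge\Gamma(\hat\pi)+\frac12\|\hat r\|^2 .$$

Expanding $\|v-v^*-\frac12\hat r\|^2$ proves (13). □

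**Algorithm 2 (Monitored PCB-ADMM for solving (1).)**

**Step 0.** Choose $\sigma>0$, $\alpha\in(0,1]$, $B>0$ and $v_{(1)}$. Set $j=1$.

**Step 1. (Stage $j$)** Run Algorithm 1 together with (5) from $v^0=v_{(j)}$. End the stage at the first $K$, if any, for which $S_{K+1}>B/j^2$.

**Step 2. (Substitution)** Set $v_{(j+1)}=\mathcal G(q^K)$.

**Step 3.** Increase $j$ by one and go to Step 1.

A finished stage outputs $\pi^0,\dots,\pi^{K-2}$ and $\hat\pi(q^K)$. A stage that never ends outputs all its $\pi^k$. Since $S_1=-\alpha^2\langle r^0,d^0-r^0\rangle\le0$, we always have $K\ge1$. So a finished stage produces $K$ outputs from $K+1$ predictions and one forward sweep.

**Theorem 3** *Suppose that (1) has a KKT point. For all choices in Step 0, Algorithm 2 has the following properties.*

*(i). If the middle objectives are quadratic, it coincides with Algorithm 1.*

*(ii). The objective values of its outputs tend to the optimal value, and*

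$$\sum_{\text{outputs }\pi}\|R(\pi)\|^2\le\frac4\alpha\big(\operatorname{dist}(v_{(1)})^2+2B\big).$$

*(iii). If there are infinitely many stages, then $v_{(j)}$ converges to a point of $\mathcal V^*$ at which Assumption 1 fails.*

*(iv). If $(b,c)\notin\mathcal N$, there are finitely many stages, and the iterates of the last one converge R-linearly to the KKT point.*

**Proof.** (i). By Lemma 3, the first stage never ends.

(ii). In a finished stage $S_K\le B/j^2$. So (6) and (13) give, for every $v^*\in\mathcal V^*$,

$$\|v_{(j+1)}-v^*\|^2+\alpha\sum_{\text{outputs of stage }j}\Big(\Gamma(\pi)+\frac14\|R(\pi)\|^2\Big)\le\|v_{(j)}-v^*\|^2+\frac B{j^2}.\tag{14}$$

For a stage that never ends, the same inequality holds without its first term. Summing over $j$ gives the stated bound and $\Gamma(\pi)\to0$. By convexity,

$$0\le\sum_i\big(f_i(y_i)-f_i(y_i^*)\big)-\langle\mu^*,R_1(\pi)\rangle\le\Gamma(\pi).$$

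Hence the objective values tend to the optimal value.

(iii). Let $q_{(j)}$ be the point $q^K$ of stage $j$. By (ii), $\hat r(q_{(j)})\to0$, so $q_{(j)}-v_{(j+1)}\to0$. By (14), $\|v_{(j)}-v^*\|$ converges for every $v^*\in\mathcal V^*$. Any cluster point of the bounded sequence $v_{(j)}$ is a zero of $\hat r$, and so lies in $\mathcal V^*$. The whole sequence therefore converges to such a point.

Suppose that Assumption 1 holds there. For large $j$, Lemma 6 gives

$$\operatorname{dist}(q_{(j)})\le(\kappa+n)\|\hat r(q_{(j)})\|.$$

Put $\gamma=1-\frac14(\kappa+n)^{-2}<1$. Then (13) and (6) yield

$$\operatorname{dist}(v_{(j+1)})^2\le\gamma\operatorname{dist}(q_{(j)})^2\le\gamma\big(\operatorname{dist}(v_{(j)})^2+B/j^2\big).$$

Thus $\operatorname{dist}(v_{(j)})^2=O(j^{-2})$. By the last claim of Theorem 1, Algorithm 1 started at $v_{(j)}$ has $\sup_KS_K=o(j^{-2})$. For large $j$ the stage cannot end, which is a contradiction.

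(iv). By (iii) and Theorem 2, some stage never ends. In that stage $\tilde v^k\to v^*$ by (ii) and Lemma 5. Since $v^{k+1}=(1-\alpha)v^k+\alpha\tilde v^k$, also $v^k\to v^*$. Theorem 1 now applies. □

For smooth middle blocks, a large penalty can take the place of the monitor.

**Theorem 4** *Suppose that the middle objectives have Lipschitz gradients, that $(b,c)\notin\mathcal N$, and that (1) has a KKT point. For every $\alpha\in(0,1)$ and every $(x^0,\lambda^0)$, there is $\sigma_0$ such that Algorithm 1 converges R-linearly from this point for all $\sigma\ge\sigma_0$.*

**Proof.** Write $\mathcal Ax=\sum_i\mathcal A_ix_i$ and $\psi=\mathcal L_1(\cdot,\lambda^*)$. Let $x$ be near $x^*$ and let $p\in\partial\psi(x)$ be small. Then $(x,\lambda^*-(\mathcal Ax-c))$ is a KKT point for the data $(b-p,\mathcal Ax)$. So (12) gives

$$\|x-x^*\|\le C(\|p\|+\|\mathcal Ax-c\|).$$

By monotonicity $\|\mathcal Ax-c\|^2\le\langle p,x-x^*\rangle$, and hence $\|x-x^*\|\le C'\|p\|$. For a convex function, this local estimate is equivalent to quadratic growth at $x^*$ [18]. By convexity, each bounded set then admits $\gamma>0$ such that $\psi(x)-\psi(x^*)\ge\gamma\|x-x^*\|^2$ on it.

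Let $P_i$ be the orthogonal projector onto the range of $\mathcal A_i$. For a middle block, $\Pi_i=\Pi_i\circ P_i$ and

$$\Pi_i(s)=P_is-\sigma^{-1}\mathcal A_i(\mathcal A_i^*\mathcal A_i)^{-1}\big(\nabla\theta_i(x_i)+b_i\big),\qquad\text{where }\mathcal A_ix_i=\Pi_i(s).$$

Thus the prediction depends only on $\mathcal Pv$, and $E=r-\mathcal Pd$ satisfies $\|E\|\le C\sigma^{-1}\|\mathcal Pd\|$. Here and below, constants are independent of $\sigma\ge1$.

Suppose that $\|\mathcal P(v^k-v^*)\|\le\|v^0-v^*\|$. By Remark 1, the predicted point $\tilde x$ lies in a bounded set independent of $\sigma$. So $\sigma\Gamma(\tilde\pi)\ge\gamma\|\tilde x-x^*\|^2-\frac12\|d_1\|^2$. Using (2) and $E_1=E_2=0$, we obtain

$$\begin{aligned}
\frac1\alpha\big(\|\mathcal P(v^k-v^*)\|^2&-\|\mathcal P(v^{k+1}-v^*)\|^2\big)\\
&=2\Gamma(\tilde\pi)+2\langle d_1,d_2\rangle+(2-\alpha)\|\mathcal Pd\|^2-2\langle E,\tilde v-v^*\rangle\\
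&\ge\frac{2\gamma}\sigma\|\tilde x-x^*\|^2+\Big(1-\alpha-\frac1\sigma\Big)\|\mathcal Pd\|^2-\frac C\sigma\|\mathcal Pd\|\,\|\tilde x-x^*\|.
\end{aligned}$$

For large $\sigma$ this is at least $\frac{1-\alpha}2\|\mathcal Pd\|^2$. The supposition therefore holds for all $k$ by induction, and $r^k\to0$. As in Theorem 3(iv), Lemma 5 and Theorem 1 finish the proof. □

## 4 Applications and counterexamples

### 4.1 Semidefinite programming and low-rank decomposition

Structured problems often have nonunique solutions, and their data then lie in $\mathcal N$. Theorem 1 can still apply. Suppose that each $\theta_i$ is a separable sum of functions of three types:

(a) a convex quadratic function;

(b) the indicator function of a positive semidefinite cone;

(c) a nuclear norm $\tau\|\cdot\|_*$ with $\tau>0$.

Matrices with one entry or one column give nonnegativity constraints, $\ell_1$ norms and group norms. This class contains the dual quadratic SDP and the low patch-rank model considered in [1].

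For a summand of $\theta_i$, let $\xi$ be the corresponding part of $\xi_i^*=x_i^*+\mathcal A_i^*\lambda^*-b_i$. We call the KKT point *strictly complementary* if $\xi$ is nonsingular for each summand of type (b) and has no singular value equal to $\tau$ for each summand of type (c). For type (b), this is the usual rank condition.

**Theorem 5** *For this class, Assumption 1 holds at every strictly complementary KKT point. Hence Algorithm 1 converges R-linearly to a KKT point from all sufficiently close starting points, for any number and order of the blocks, any $\sigma>0$ and any $\alpha\in(0,1]$.*

**Proof.** Let $J$ be the proximal mapping of a summand. It is $C^1$ near $\xi$. Put $D=J'(\xi)$. We claim that, for small $\eta$,

$$\langle D\eta,\eta-D\eta\rangle=0\quad\Longrightarrow\quad J(\xi+\eta)=J(\xi)+D\eta .\tag{15}$$

Since $0\preceq D\preceq I$, the hypothesis says that $\eta$ lies in the sum of the eigenspaces of $D$ for $0$ and $1$. For type (a), $J$ is affine. For the other types we use the standard derivative formulas for spectral operators [19].

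For type (b), diagonalize $\xi$ with the positive eigenvalues first. Then $D$ is $1$ on the leading diagonal block and $0$ on the trailing one. It multiplies the remaining entries by $s_a/(s_a-s_b)\in(0,1)$, where $s_a>0>s_b$ are eigenvalues of $\xi$. So $\eta$ is block diagonal, and $J$ simply keeps the leading block of $\xi+\eta$.

For type (c), use a singular value decomposition with the singular values above $\tau$ first. Then $D$ is $1$ on the symmetric part of the leading block and $0$ on the trailing block. Its other eigenvalues are

$$\frac{s_a+s_b-2\tau}{s_a+s_b}\quad(s_a,s_b>\tau),\qquad\frac{s_a-\tau}{s_a\pm s_b}\quad(s_a>\tau>s_b\ge0),$$

where surplus rows or columns have $s_b=0$. These all lie in $(0,1)$. So $\eta$ is block diagonal with a symmetric leading block. The mapping $J$ subtracts $\tau I$ from the leading block of $\xi+\eta$ and annihilates the trailing block. This proves (15).

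Now let $\zeta=(\eta_1,\dots,\eta_n,l)\in\ker\Phi'(\omega^*)$ and $D_i=J_i'(\xi_i^*)$. Then $\eta_i-D_i\eta_i=\mathcal A_i^*l$ and $\sum_i\mathcal A_iD_i\eta_i=0$. Hence

$$\sum_i\langle D_i\eta_i,\eta_i-D_i\eta_i\rangle=0 .$$

Each summand contributes a nonnegative term, so all terms vanish. By (15), $\Phi(\omega^*+\zeta)=(b,c)$ for small $\zeta$. Lemma 4(ii) applies. □

### 4.2 Necessity of differentiability

We now prove a converse to Theorem 1 among functions with directionally differentiable proximal mappings.

**Theorem 6** *Let $\theta$ be closed, proper and convex, and let $g^*\in\partial\theta(x^*)$. Suppose that $J=(I+\partial\theta)^{-1}$ is directionally differentiable but not differentiable at $x^*+g^*$. Let $\sigma=1$ and $\alpha\in(0,1]$. Then there is a three-block problem with $\theta_2=\theta$, $b_2=0$ and convex quadratic $\theta_1,\theta_3$ such that:*

*(i). the KKT point is unique, has $x_2=x^*$ and $\mathcal A_2^*\lambda=g^*$, and satisfies Assumption 1(1);*

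*(ii). Algorithm 1 satisfies no bound $\sup_k\|v^k-v^*\|\le C\|v^0-v^*\|$ on a neighborhood of $v^*$, so (9) fails.*

*If $\theta$ is the indicator function of a closed convex cone that is not a subspace, and $x^*=g^*=0$, then there are unbounded sequences of iterates starting arbitrarily close to $v^*$.*

**Proof.** The idea is to embed a slow oscillator whose mass is modulated by the middle block. The letters below are local to this proof. By translating $x_2$ and the multiplier, we may assume $x^*=g^*=0$.

*The problem.* For vectors $e,h$ and $\varepsilon>0$, put $e_\varepsilon=e+\varepsilon h$ and consider

$$\min\ \tfrac12\|w\|^2+\theta(x)\qquad s.t.\quad w+x+ae-te_\varepsilon=0,\quad a-t=0,\quad\varepsilon a=0 .$$

The blocks are $(w,t)$, $x$ and $a$, where $t$ and $a$ are scalars. The multipliers are $(\lambda,\nu,\mu)$. For arbitrary data, the KKT equations determine first $a$ and $t$, then $x$ by one evaluation of $J$, and then $w,\lambda,\nu,\mu$. The solution is unique and Lipschitz in the data. With (11), this proves (i).

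Let $\Pi=J'(0;\cdot)$. It is the locally uniform limit of $J(\tau\,\cdot)/\tau$ as $\tau\downarrow0$. So it is positively homogeneous and firmly nonexpansive, and it is the gradient of $\phi(s)=\frac12\langle s,\Pi(s)\rangle$. It is not linear, since $J$ is not differentiable at $0$.

By rescaling, a bound as in (ii) would make all orbits bounded for the iteration with $\Pi$ in place of $J$. It suffices to find an unbounded orbit of that iteration. For a cone we have $J=\Pi$, so the last claim will also follow.

*Reduction to a planar system.* Write the predicted values of $t$ and $a$ as $a+\beta$ and $a+\delta$. Let $s$ be the input of the first $x$-update. Measure $x,\lambda,\nu,w,s,\beta,\delta$ in units of $\varepsilon$. The optimality conditions of the prediction step become

$$\begin{aligned}
&2w=\lambda-x+\beta e_\varepsilon+ah,\qquad\beta+\nu=-\langle e_\varepsilon,w\rangle,\qquad s=w+x,\\
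&(1+\|e\|^2+\varepsilon^2)\,\delta=\langle e,s-\Pi(s)\rangle+\beta+\nu+\mu-\varepsilon a,\\
&\tilde x=\Pi(s-\delta e),\qquad\tilde\lambda=s-\delta e-\tilde x,\qquad\tilde\nu=\nu+\beta-\delta,\\
&\tilde a=a+\varepsilon\delta,\qquad\tilde\mu=\mu-\varepsilon a-\varepsilon^2\delta .
\end{aligned}\tag{16}$$

Put $F=(x,\lambda,\nu)$ and $\zeta=(a,\mu)$. First take $\varepsilon=0$ and fix $\zeta$. As functions of $F$, the quantities $\beta+\nu$, $\delta$ and $s-\frac12(x+\lambda)$ have Lipschitz constants $O(\|e\|)$, independently of $h$. The mapping $s\mapsto(\Pi(s),s-\Pi(s))$ is nonexpansive. So $F\mapsto\tilde F$ has Lipschitz constant at most $2^{-1/2}+O(\|e\|)$. We only use $e$ so small that this is at most $4/5$.

The fixed point $F^*(\zeta)$ is Lipschitz and positively homogeneous in $\zeta$. At this point, (16) gives $\beta=\delta$, $s=ah$ and

$$(1+\|e\|^2)\,\delta+\langle e,\Pi(ah)-\Pi(ah-\delta e)\rangle=\mu .\tag{17}$$

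The inner product is nondecreasing in $\delta$ and vanishes at $\delta=0$. Thus (17) defines a Lipschitz, positively homogeneous function $\delta(a,\mu)$ with the sign of $\mu$.

For small $\varepsilon>0$, let $\eta_k=\|F^k-F^*(\zeta^k)\|$. From (16) and the correction step,

$$\eta_{k+1}\le(1-\alpha/5)\eta_k+C\varepsilon(\eta_k+\|\zeta^k\|),\qquad\|\zeta^{k+1}-\zeta^k\|\le C\varepsilon(\eta_k+\|\zeta^k\|).$$

Hence the set $\{\eta\le C_1\varepsilon\|\zeta\|\}$ is invariant for large $C_1$ and small $\varepsilon$. On this set, up to an error $O(\varepsilon^2\|\zeta^k\|)$ per step, $\zeta^k$ follows Euler's method with step $\alpha\varepsilon$ for

$$\dot a=\delta(a,\mu),\qquad\dot\mu=-a .\tag{18}$$

The function $W=a^2+\mu\delta=\mu\dot a-a\dot\mu$ is positive off the origin, so the orbits of (18) turn around the origin. By homogeneity, one turn takes a fixed time and multiplies $\zeta$ by a fixed factor $\rho>0$.

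If $\rho>1$, there is a time $T$ over which every solution grows by a factor of at least $3$. By Gronwall's inequality, for small $\varepsilon$ the norm $\|\zeta^k\|$ then at least doubles every $\lceil T/(\alpha\varepsilon)\rceil$ iterations. It remains to choose $e$ and $h$ with $\rho>1$.

*The growth factor.* On the half-turn where $\pm\mu>0$, the ratio $u=a/\delta$ runs from $-\infty$ to $+\infty$. By (17), $\mu=M_\pm(u)\delta$ there, where

$$M_\pm(u)=1+\|e\|^2\pm\big\langle e,\Pi(\pm uh)-\Pi(\pm(uh-e))\big\rangle\ge1 .$$

Differentiating $W=a^2+\mu^2/M_\pm$ gives $\dot W=-\delta^2\dot M_\pm$ almost everywhere. Since $W=\delta^2(u^2+M_\pm)$, we obtain

$$-2\ln\rho=I(e,h):=\sum_\pm\int_{-\infty}^\infty\frac{M_\pm'(u)}{M_\pm(u)+u^2}\,du .$$

The integrals converge because the $M_\pm$ are Lipschitz. Replacing $h$ by $-h$ changes the sign of $I$. So we only need $I(e,h)\ne0$ for some small $e$ and some $h$.

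*Case 1: $\phi$ is not even.* Choose a small $e$ with $\Delta=2\phi(e)-2\phi(-e)>0$, and take $h=e$. Then $M_+$ has slope $\Delta$ on $[0,1]$ and slope zero elsewhere, and $M_-(u)=M_+(1-u)$. Write $A=M_+(u)$, $\bar A=M_+(1-u)$, $U=u^2$ and $\bar U=(1-u)^2$. Then

$$I=\frac\Delta2\int_0^1\Big(\frac1{A+U}+\frac1{\bar A+\bar U}-\frac1{\bar A+U}-\frac1{A+\bar U}\Big)du .$$

For $u\ne\frac12$ we have $(A-\bar A)(U-\bar U)>0$. The strict convexity of the reciprocal makes the integrand positive. So $I>0$.

*Case 2: $\phi$ is even.* Now $\Pi$ is odd and $M_+=M_-$. Suppose that $I$ vanishes for all small $e$ and all $h$. Fix any $e,h$ and put $\chi(u)=\langle e,\Pi(uh)-\Pi(uh-e)\rangle$. For $p>0$, dominated convergence gives

$$0=\lim_{\tau\downarrow0}\frac{I(\tau e,\tau h/\sqrt p)}{2\tau^2}=\int_{-\infty}^\infty\frac{\chi'(u)}{1+pu^2}\,du .$$

By the uniqueness of the Stieltjes transform, the even part of $\chi'$ vanishes almost everywhere. Hence $\chi(1)=\chi(-1)$, which means

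$$\langle e,\Pi(h+e)-2\Pi(h)+\Pi(h-e)\rangle=0\qquad\text{for all }e,h .$$

So $\phi$ is quadratic on every line. By homogeneity, the leading coefficient of $\tau\mapsto\phi(h+\tau e)$ is $\phi(e)$. Therefore

$$\phi(h+e)=\phi(h)+\langle\Pi(h),e\rangle+\phi(e).$$

Exchanging $e$ and $h$ gives $\langle\Pi(h),e\rangle=\langle h,\Pi(e)\rangle$. Thus $\Pi$ is linear, which is a contradiction. □

In particular, one nonnegative scalar variable in the middle block can make PCB-ADMM diverge on a convex quadratic program. Neither the exceptional set in Theorem 2 nor strict complementarity in Theorem 5 can be omitted.

## 5 Conclusion.

Near a KKT point with an error bound, PCB-ADMM needs only a differentiability condition on its middle proximal mappings. For arbitrary closed proper convex objectives and injective constraint operators, both conditions hold at the KKT point for almost all data. For the semidefinite and nuclear-norm models of Section 4.1, they hold under strict complementarity. Directional differentiability alone is not enough.

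With nonsmooth middle blocks, our results for the unmodified method are local, and we give no lower bound on the size of the neighborhood. The monitored method works from every starting point whenever a KKT point exists. For almost all such data it eventually runs as the unmodified PCB-ADMM and converges linearly. For the remaining data we proved convergence of its residuals and objective values, but not of its full sequence of iterates.
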